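# Confining an Evader to Its Initial Dominance Region among Polygonal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer of speed at most $\alpha>1$ chases an evader of speed at most $1$ among polygonal obstacles, with zero capture radius. Huang, Liang, Xu and Deng treated a single corner obstacle whose vertex lies outside the closure of the evader's initial dominance region. They showed that a non-anticipative strategy then keeps the evader in that region until capture. We allow any number of corners. If the free space is simply connected and the dominance region contains no corner, such a strategy always exists. For arbitrary polygonal obstacles, suppose that the closed dominance region contains no corner and that its boundary is a single curve touching the obstacles at most at its ends. Then such a strategy exists if and only if this curve is $C^1$. When the free space is simply connected and the region contains corners, we give a sufficient condition with one unknown point per corner. The condition is also necessary when a visibility graph has no cycle. All these existence results include a bound on the capture time. The main tool is a Kirszbraun-type extension theorem for non-convex polygonal regions.

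**Key words:** Pursuit-evasion games; Dominance regions; Non-anticipative strategies; Polygonal obstacles; Lipschitz extension.

## 1 Introduction

The evader's dominance region consists of the points that it can reach before the pursuer. The geometric method for pursuit-evasion games, which goes back to Isaacs [2], treats this region as the territory that the pursuer has to concede. This is justified when the pursuer knows the evader's whole path in advance. It needs a separate proof when the pursuer is limited to non-anticipative strategies [3].

Without obstacles the situation is well understood. Dutkevich and Petrosyan [4] studied pursuit inside the initial Cartesian oval. Dorothy et al. [5] found a feedback law that achieves capture in any prescribed neighborhood of the initial Apollonius disc. Ivanov and Koshkin [6] treated discrete-time pursuers in a convex playing field with a convex target.

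Much less is known with obstacles. Oyler, Kabamba and Girard [7] constructed the dominance regions. Yan et al. [8] guaranteed capture when an enlarged Apollonius disc and its tangent triangle from the pursuer are free of obstacles. The closest work is that of Huang, Liang, Xu and Deng [1]. They call a strategy PELIDR if it prevents the evader from leaving its initial dominance region before capture. They showed that a PELIDR non-anticipative strategy exists in the empty plane but may fail to exist among obstacles, and they gave a necessary condition. Their main existence result with obstacles [1, Theorem 15] concerns one unbounded wedge whose vertex is outside the closed dominance region. They left general obstacles open.

This paper makes the following contributions. We bound the speeds instead of fixing them; Section 2.5 compares this convention with that of [1].

(a) In every simply connected polygonal region, a PELIDR strategy exists if the dominance region contains no corner. Capture occurs by time $d(p_0,e_0)/(\alpha-1)$, where $d(p_0,e_0)$ is the initial shortest path distance between the players (Theorem 7(a)).

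(b) For arbitrary polygonal obstacles, suppose that the closed dominance region contains no corner and is bounded by a single curve touching the obstacles at most at its ends. Then a PELIDR strategy exists exactly when that curve is $C^1$ (Theorem 7(b)).

(c) In a simply connected region, we give a sufficient condition for confinement to any open set, which may contain any number of corners. It is necessary when the associated visibility graph has no cycle. For strategies that depend only on the evader's position, it is always necessary (Theorem 11). An example shows that, for general open sets, the hypothesis on cycles cannot be dropped.

(d) We prove that a Lipschitz map from a subset of a simply connected polygonal region into that region extends with the same constant, provided the subset contains all corners (Theorem 5).

Several ideas come from earlier work. Following a Lipschitz image of the evader is familiar from cops and robbers [14], and CAT(0) geometry was applied to pursuit by Alexander, Bishop and Ghrist [9]. The proof of Theorem 5 follows the one-point extension scheme used for the theorems of Kirszbraun [10] and Lang and Schroeder [11]. Those theorems need a lower curvature bound on the domain, which fails at a corner. We replace it by an energy argument of the kind used in rigidity theory [13]. Demaine and Ku [12] proved a related extension theorem for folded polygon boundaries with Euclidean target.

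Section 2 contains preliminaries, and Section 3 proves the extension theorem. Sections 4 and 5 treat dominance regions without and with corners. Section 6 gives applications, and Section 7 concludes. Two capture-rate estimates are proved in the appendices.

## 2 Preliminaries

### 2.1 Pursuit-evasion games with polygonal obstacles

The free space $X\subseteq\mathbb R^2$ is closed and connected, and $\partial X$ is a finite union of segments, rays and lines. Near each boundary point, $X$ is a sector of angle in $(0,2\pi)$. The point is a **corner** if this angle exceeds $\pi$. We write $|\cdot|$ for the Euclidean norm, $d$ for the shortest path distance in $X$, and $B(x,r)$ for a closed ball. Open sets and boundaries of subsets of $X$ are understood relative to $X$.

The evader follows a $1$-Lipschitz path $e:[0,\infty)\to X$. The pursuer follows an $\alpha$-Lipschitz path $p$, where $\alpha>1$. They start at distinct points $e_0$ and $p_0$. The capture time is $t_f=\inf\{t:p(t)=e(t)\}$. By convention, the pursuer moves with the evader after capture.

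### 2.2 Dominance regions

For $p,e\in X$, put
$$\mathcal D(p,e)=\{x\in X: d(x,p)>\alpha d(x,e)\}.$$
The function $d(\cdot,p)-\alpha d(\cdot,e)$ decreases at rate at least $\alpha-1$ along every shortest path from $e$. Hence $\mathcal D(p,e)$ is bounded and contains every shortest path from $e$ to one of its points (compare [1, Lemma 6]). We write
$$\phi=d(\cdot,p_0)-\alpha d(\cdot,e_0),\qquad \mathcal D_0=\{\phi>0\},\qquad \Gamma=\{\phi=0\}.$$
Then $\Gamma$ is the boundary of $\mathcal D_0$.

### 2.3 Information pattern

**Definition 1.** A *non-anticipative strategy* assigns a pursuer path to every evader path, so that evader paths agreeing on $[0,t]$ receive responses agreeing on $[0,t]$. It *confines* the evader to $\Omega$ if every evader path satisfies $e(t)\in\Omega$ for all $t<t_f$. It is *PELIDR* if it confines the evader to $\mathcal D_0$. It is *positional* if $p(t)=F(e(t))$ until capture, for a fixed $\alpha$-Lipschitz map $F:X\to X$.

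All strategies below are non-anticipative. The next observation also underlies [1, Theorem 14].

**Lemma 2.** *If a strategy confines the evader to $\Omega$, then $\mathcal D(p(t),e(t))\subseteq\Omega$ for every evader path and every $t$.*

**Proof.** After capture the set is empty. Before capture, let the evader switch at time $t$ to a shortest path to a point $x\in\mathcal D(p(t),e(t))$, at unit speed. This does not change $p(t)$. The evader passes each point of that path strictly before the pursuer can get there. It therefore reaches $x$ uncaptured, so $x\in\Omega$. ∎

### 2.4 Geometry of shortest paths

Let $Y$ be the universal cover of $X$, with its shortest path distance, also written $d$. If $X$ is simply connected, then $Y=X$. Corners and segments of $Y$ are lifts of those of $X$, and the preceding definitions apply in $Y$.

By the Cartan–Hadamard theorem, $Y$ is a CAT(0) space. Its closed balls are compact. We use the following standard facts; see [15, Chapters II.1–II.4].

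**(G1)** Two points are joined by a unique shortest path $[a,b]$, called a geodesic. It is a broken line that turns only at corners. The directions at a point form a circle of length $2\pi$ or a shorter interval. The angle between two directions is the minimum of $\pi$ and their arc distance. Two geodesics meeting at angle $\pi$ form a geodesic.

**(G2)** Let $[a,b]_\lambda$ be the point at fraction $\lambda$ of the way from $a$ to $b$. Then
$$d(w,[a,b]_\lambda)^2\le(1-\lambda)d(w,a)^2+\lambda d(w,b)^2-\lambda(1-\lambda)d(a,b)^2. \tag{1}$$
The distance between two points moving along geodesics at constant speeds is convex in time. Moving all points the same distance toward a fixed point, stopping on arrival, is a $1$-Lipschitz map.

**(G3)** $d(a,b)^2\ge d(y,a)^2+d(y,b)^2-2d(y,a)d(y,b)\cos\angle_y(a,b)$.

**(G4)** Suppose $a\ne b$ start moving along geodesics at speeds $s_a,s_b$, making angles $\theta_a,\theta_b$ with $[a,b]$. The right derivative of their distance is $-s_a\cos\theta_a-s_b\cos\theta_b$.

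### 2.5 From single steps to strategies

The following is a version of the discriminating domains of differential game theory [16].

**Definition 3.** Let $c>0$. A closed set $K\subseteq Y\times Y$ is *$c$-stable* if, whenever $(p,e)\in K$, $h>0$ and $d(e,z)\le h$, there is $q$ with
$$(q,z)\in K,\qquad d(p,q)\le\alpha h,\qquad d(q,z)\le\max\{d(p,e)-ch,0\}.$$

**Lemma 4.** *If $(p_0,e_0)$ belongs to a $c$-stable set $K$, some strategy keeps the state in $K$ until capture and achieves $t_f\le d(p_0,e_0)/c$.*

**Proof.** Fix a rule for choosing $q$ in Definition 3, and let $h=1/n$. Starting from $q_0=p_0$, the rule gives points $q_k$ with $(q_k,e(kh))\in K$. Let the pursuer wait during $[0,h]$ and move from $q_{k-1}$ to $q_k$ during $[kh,(k+1)h]$. This response $p_n$ is $\alpha$-Lipschitz and non-anticipative.

Fix one free ultrafilter on $\mathbb N$, and let $p(t)$ be the limit of $p_n(t)$ along it. The limit exists because balls are compact. The response $p$ is again $\alpha$-Lipschitz and non-anticipative. Since $K$ is closed, $(p(t),e(t))\in K$. Finally, $d(p(t),e(t))\le\max\{d(p_0,e_0)-ct,0\}$. ∎

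In [1], controls are piecewise continuous and have norm exactly one. Our non-existence proofs use only unit-speed broken lines for the evader, so they apply in that class too. The responses $p_n$ can be run at constant speed by inserting back-and-forth motion. Thus our existence results hold in that class with any positive capture radius. For radius zero we use Lipschitz paths.

## 3 Extension of Lipschitz maps from the corners

**Theorem 5.** *Let $A\subseteq Y$ be non-empty and contain every corner. Every $\alpha$-Lipschitz map $f:A\to Y$ extends to an $\alpha$-Lipschitz map $Y\to Y$.*

We first prove a planar lemma.

**Lemma 6.** *Let $a_0,\dots,a_k\in\mathbb R^2$, $k\ge1$, satisfy $\det(a_{i-1},a_i)>0$ for $1\le i\le k$. Suppose that $a_i$ lies in the triangle $0a_{i-1}a_{i+1}$ for $0<i<k$. Then there are no points $b_0,\dots,b_k$ with $b_0=a_0$, $b_k=a_k$ and, for all $i$,*
$$|b_i|\le|a_i|,\qquad |b_i-b_{i-1}|<|a_i-a_{i-1}|.$$

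**Proof.** Put $\omega_i=1/\det(a_{i-1},a_i)$. For $0<i<k$, write $a_i=sa_{i-1}+ta_{i+1}$ with $s,t\ge0$ and $s+t\le1$. Taking the determinant with $a_i$ gives $s/\omega_i=t/\omega_{i+1}$. Hence, for some $\mu_i\ge0$,
$$\omega_ia_{i-1}+\omega_{i+1}a_{i+1}=(\omega_i+\omega_{i+1}+\mu_i)a_i.$$
With the two end points fixed, $(a_i)$ is therefore a critical point of the convex function
$$E(b)=\sum_{i=1}^k\omega_i|b_i-b_{i-1}|^2+\sum_{i=1}^{k-1}\mu_i|b_i|^2.$$
So it minimizes $E$. Points $b_i$ as in the statement would give a smaller value. ∎

**Proof of Theorem 5.** It suffices to extend $f$ to one point $z\notin A$. We can then repeat this along a dense sequence and extend by continuity. Thus we need a common point of the balls $B(f(a),\alpha d(z,a))$, $a\in A$.

Let $A_z$ consist of those $a\in A$ for which $[z,a)$ contains no corner. If $a\notin A_z$, its ball contains the ball of the first corner on $[z,a]$. By compactness, it is enough to treat a finite non-empty set $A'\subseteq A_z$. We include in $A'$ all the finitely many corners of $A_z$.

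Choose $y$ minimizing
$$\lambda=\max_{a\in A'}\frac{d(y,f(a))}{d(z,a)},$$
and suppose that $\lambda>\alpha$. Passing through the first corner on $[z,a]$ shows that $d(y,f(a))\le\lambda d(z,a)$ for every corner $a$ of $Y$. Call $a\in A'$ *active* if it attains the maximum. We claim that distinct active points satisfy
$$\angle_y(f(a),f(b))<\theta:=\angle_z(a,b). \tag{2}$$

We use plane coordinates for the projections to $X$, with $z=0$. Since $z$ is not a corner, $\theta$ is the Euclidean angle. If $\theta\in\{0,\pi\}$, then $d(f(a),f(b))\le\alpha|a-b|<\lambda|a-b|$. By (G3), this excludes $\theta=0$ and proves (2) for $\theta=\pi$.

Now let $0<\theta<\pi$, with $a$ and $b$ at polar angles $0$ and $\theta$. Let $\Delta$ be the closed triangle $0ab$. There is no corner on $[0,a)\cup[0,b)$, so $X$ contains a neighborhood of these two sides in $\Delta$. Consequently
$$C=\operatorname{conv}\big(\{a,b\}\cup\overline{\Delta\setminus X}\big)$$
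meets the sides $[0,a]$ and $[0,b]$ only at $a$ and $b$.

Let $a=a_0,\dots,a_k=b$ be the vertices of the part of $\partial C$ facing $0$; if $C$ is a segment, $k=1$. Each inner vertex belongs to $\overline{\Delta\setminus X}$, and $X$ contains a sector of angle greater than $\pi$ there. So each inner vertex is a corner. The star-shaped polygon $0a_0\cdots a_k$ lies in $X$ and lifts to $Y$. For the lifted vertices,
$$d(y,f(a_i))\le\lambda|a_i|,\qquad d(f(a_{i-1}),f(a_i))\le\alpha|a_i-a_{i-1}|.$$

Define $g:Y\to\mathbb R^2$ by giving $g(w)$ the modulus $d(y,w)$ and the polar angle $\min\{\angle_y(f(a),w),\theta\}$. By (G3) and the triangle inequality for angles, $g$ is $1$-Lipschitz. If (2) failed, we would have $g(f(a))=\lambda a$ and $g(f(b))=\lambda b$. The points $b_i=g(f(a_i))/\lambda$ would then contradict Lemma 6. This proves (2).

Order the active points cyclically around $z$. The angles between consecutive ones sum to at most $2\pi$. By (2), the directions from $y$ to their images lie on a closed path of length less than $2\pi$ in the space of directions at $y$. They therefore lie in an arc of length less than $\pi$. This is also true if there is only one active point. By (G4), a short move of $y$ in the middle direction of that arc decreases all active distances. This contradicts the minimality of $\lambda$. ∎

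## 4 Existence of a PELIDR strategy when the dominance region contains no corner

Put $\Gamma^\circ=\Gamma\setminus\partial X$.

**Theorem 7.**

*(a) If $X$ is simply connected and $\mathcal D_0$ contains no corner, a PELIDR strategy exists.*

*(b) Let $X$ be arbitrary. Suppose that $\overline{\mathcal D_0}$ contains no corner, and that $\Gamma^\circ$ is connected and dense in $\Gamma$. Then a PELIDR strategy exists if and only if $\Gamma^\circ$ is a $C^1$ curve.*

*In both cases the strategy, when it exists, can be chosen so that $t_f\le d(p_0,e_0)/(\alpha-1)$.*

The configuration of [1, Theorem 15] is a special case of (a). The hypotheses of (b) hold whenever $\overline{\mathcal D_0}$ does not touch the obstacles. The time bound is attained in the empty plane by an evader running straight away.

### 4.1 Simply connected free space

**Lemma 8.** *If an open set $\Omega\subsetneq Y$ contains no corner, then $K=\{(p,e):\mathcal D(p,e)\subseteq\Omega\}$ is $(\alpha-1)$-stable.*

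The proof is in Appendix A.

**Proof of Theorem 7(a).** Apply Lemmas 8 and 4 with $\Omega=\mathcal D_0$. Before capture, $e(t)\in\mathcal D(p(t),e(t))\subseteq\mathcal D_0$. ∎

### 4.2 Necessary condition

Assume the hypotheses of (b). For small $\varepsilon>0$, the open set $U=\{\phi>-\varepsilon\}$ contains no corner. Shortest paths from $e_0$ to points of $U$ stay in $U$, so they are segments. Thus $U$ is star-shaped, and we identify it with one of its lifts to $Y$.

Let $\tilde p_k$ range over the lifts of $p_0$, and let $d_k$ be the distance from $\tilde p_k$ in $Y$. On $U$,
$$\phi=\min_k\phi_k,\qquad \phi_k=d_k-\alpha|\cdot-e_0|,$$
and only finitely many indices matter. For $x\in\Gamma$, let $I(x)=\{k:\phi_k(x)=0\}$.

Near $x\in\Gamma^\circ$, each $d_k$ is convex and differentiable by (G2) and (G4), hence $C^1$. Its gradient $n_k$ at $x$ is the final direction of $[\tilde p_k,x]$. With
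$$\rho=|x-e_0|,\qquad u=(x-e_0)/\rho,$$
we have $\nabla\phi_k(x)=n_k-\alpha u$. This vector has negative component along $u$. For $k\in I(x)$, the set $\{\phi_k=0\}$ is therefore locally a $C^1$ polar graph about $e_0$, and $\Gamma$ is the graph of the minimum of these functions. It follows that $\Gamma^\circ$ is $C^1$ if and only if
$$\text{for every }x\in\Gamma^\circ,\text{ the vectors }n_k-\alpha u,\ k\in I(x),\text{ are parallel.} \tag{3}$$

**Proof of necessity in Theorem 7(b).** Fix a PELIDR strategy, and let the evader run straight to $x\in\Gamma^\circ$ at unit speed. For $t<\rho$, Lemma 2 gives $d(p(t),x)\le\alpha(\rho-t)$. Since $d(p_0,x)=\alpha\rho$, equality holds.

For $t$ close to $\rho$, both players and $\mathcal D(p(t),e(t))$ lie in a small disc inside $X$. So $\mathcal D(p(t),e(t))$ is an open Apollonius disc with $x$ on its boundary. By Lemma 2 it lies in $\mathcal D_0$. Each $\phi_k$, $k\in I(x)$, is positive on this disc and zero at $x$. Its gradient at $x$ is therefore normal to the disc, which proves (3). ∎

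### 4.3 Sufficient condition

**Lemma 9.** *Under the hypotheses of Theorem 7(b), condition (3) implies that one index belongs to $I(x)$ for all $x\in\Gamma$.*

**Proof.** We select $k(x)\in I(x)$ for each $x\in\Gamma^\circ$ and show that the selection is locally constant. Connectedness and density then give the lemma. Note that $I(y)\subseteq I(x)$ for $y\in\Gamma$ near $x$.

*Step 1: paths with different final directions.* Let $\nu$ be the outward unit normal of $\Gamma$ at $x$, and put $\mu=\alpha u\cdot\nu>0$. By (3), $n_k=\alpha u-t_k\nu$ for $k\in I(x)$. Since $|n_k|=1$,
$$t_k=\mu\mp\beta,\qquad n_k\cdot\nu=\pm\beta,\qquad\text{where }\beta\ge0,\quad \mu^2-\beta^2=\alpha^2-1.$$
So there are at most two final directions, $n^+$ and $n^-$.

Suppose that both occur, with $\beta>0$. We claim that no index with direction $n^-$ belongs to $I(y)$ for $y\in\Gamma\setminus\{x\}$ near $x$. Write $y=x+s\tau-\sigma\nu$, where $\tau$ is a unit tangent and $\sigma=o(s)$.

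If $j$ has direction $n^-$, then (G3) gives $d_j(y)\ge|y-x+\alpha\rho n^-|$. If moreover $j\in I(y)$, then $d_j(y)=\alpha|y-e_0|$. Squaring and simplifying yields
$$\sigma\le\frac{\mu-\beta}{2\alpha\rho}(s^2+\sigma^2). \tag{4}$$

Next, follow backward from $x$ a shortest path from $p_0$ with final direction $n^+$. While it stays in $U$ it is straight, and at the point $x_r=x-rn^+$,
$$d(x_r,p_0)^2-\alpha^2|x_r-e_0|^2=(\alpha^2-1)\,r(R-r),\qquad R=\frac{2\alpha\rho\beta}{\mu+\beta}<\alpha\rho.$$
Hence the path stays in $\overline{\mathcal D_0}$ for $0\le r\le R$. A shortest path that touches a wall at a non-corner point other than its ends runs along that wall, and can leave it only at a corner. Since $x\notin\partial X$, the segment $[x_R,x]$ lies in the interior of $X$.

For $y$ near $x$ we therefore have $d(y,p_0)\le\alpha\rho-R+|y-x_R|$. Expanding to second order,
$$0=\phi(y)\le(\mu-\beta)\sigma+\Big(\frac{\beta^2}{2R}-\frac{\mu^2}{2\alpha\rho}\Big)s^2+o(s^2).$$
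Substituting $R$ gives
$$\sigma\ge\frac{2\mu+\beta}{4\alpha\rho}s^2+o(s^2).$$
As $\beta>0$, this is incompatible with (4) for small $s\ne0$. The claim follows.

Let $I^+(x)$ be the set of indices with direction $n^+$ if two directions occur, and $I(x)$ otherwise. Then $I(y)\subseteq I^+(x)$ for all $y\in\Gamma\setminus\{x\}$ near $x$.

*Step 2: paths with the same final direction.* The geodesics from $x$ to $\tilde p_k$, $k\in I^+(x)$, have the same length and initial direction. By (G1), they form a tree that branches only at corners.

At a branch point $w$, each outgoing direction has arc distance at least $\pi$ from the direction toward $x$. The interval of directions at $w$ is shorter than $2\pi$, so all outgoing directions lie on the same side. At every branch point, choose the outgoing direction with the smallest arc distance. This selects an index $j=k(x)$.

Let $k\in I^+(x)\setminus\{j\}$, and let $w$ be the point where the two geodesics separate. Then $d_j(w)=d_k(w)$, and the arc distance for $k$ is strictly greater than $\pi$. It stays greater than $\pi$ when $x$ is replaced by a nearby point $y$. Hence $[y,\tilde p_k]$ passes through $w$, and in $Y$
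$$d_k(y)=d(y,w)+d_k(w)=d(y,w)+d_j(w)\ge d_j(y).$$
If $k\in I(y)$, equality must hold. Then $[y,\tilde p_j]$ also passes through $w$, and the rule at $w$ still prefers $j$ to $k$.

Together with Step 1, this shows that $j\in I(y)$, that all indices of $I(y)$ have the same final direction, and that $k(y)=j$. ∎

**Proof of sufficiency in Theorem 7(b).** Let $k$ be the index from Lemma 9. A geodesic of $Y$ from $e_0$ can leave the lifted $\mathcal D_0$ only through the lifted $\Gamma$, where $\phi_k=0$. Hence the dominance region $\mathcal D(\tilde p_k,e_0)$ in $Y$ is contained in the lifted $\mathcal D_0$, and it contains no corner.

Lift the evader's path, respond in $Y$ using Lemmas 8 and 4, and project the response to $X$. This strategy is PELIDR and captures by time $d_k(e_0)/(\alpha-1)$.

Finally, a shortest path from $p_0$ to $e_0$ meets $\Gamma$ at some point $x$. Thus $d(p_0,e_0)=d_k(x)+|x-e_0|\ge d_k(e_0)$, which gives the stated time bound. ∎

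**Example 10.** Let the obstacle be the square with vertices $(\pm1,0),(0,\pm1)$, and take $p_0=(-2,0)$, $e_0=(10,0)$, $\alpha=3$. The set $\overline{\mathcal D_0}$ lies within distance $(\sqrt5+\sqrt{101})/2<7$ of $e_0$, so it misses the obstacle. Where $\Gamma$ crosses the horizontal axis, two shortest paths arrive in mirror-image, non-horizontal directions. Condition (3) fails there, so no PELIDR strategy exists. Simple connectivity therefore cannot be omitted from Theorem 7(a).

## 5 Existence of a PELIDR strategy when the dominance region contains corners

In this section $X$ is simply connected, and $\Omega\subseteq X$ is any open set containing $e_0$. The PELIDR problem is the case $\Omega=\mathcal D_0$.

The nodes of the **visibility graph** $G$ are $e_0$ and the corners in $\Omega$. Two nodes are adjacent if the straight segment between them lies in $\Omega$ and contains no other node.

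**Condition (C).** There are points $q_v\in X$, one for each node $v$, with $q_{e_0}=p_0$, such that

- **(C1)** $\mathcal D(q_v,v)\subseteq\Omega$ for every node $v$;
- **(C2)** $d(q_v,q_w)\le\alpha|v-w|$ for every edge $vw$.

One may think of $q_v$ as the pursuer's planned position when the evader is at $v$.

**Theorem 11.** *Let $X$ be simply connected.*

*(a) If (C) holds, some strategy confines the evader to $\Omega$ and achieves*
$$t_f\le\frac{\alpha+1}{(\alpha-1)^2}\,d(p_0,e_0).$$

*(b) If $G$ has no cycle, a strategy confining the evader to $\Omega$ exists if and only if (C) holds.*

*(c) For every $G$, a positional strategy confining the evader to $\Omega$ exists if and only if (C) holds.*

Part (b) places no bound on the number of corners. For instance, it applies to any unbounded convex polygonal obstacle when the evader initially sees at most one of its corners.

### 5.1 Capture in bounded time

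A positional strategy need not capture an evader who stays inside $\Omega$. The next lemma provides capture without giving up confinement.

**Lemma 12.** *Let $F_0:X\to X$ be $\alpha$-Lipschitz, with $d(F_0(y),y)$ bounded. Let $\mathcal F$ be the set of $\alpha$-Lipschitz maps $F:X\to X$ satisfying $d(F(y),y)\le d(F_0(y),y)$ for all $y$. Then*
$$K=\{(F(z),z):F\in\mathcal F,\ z\in X\}$$
*is $c$-stable, with $c=(\alpha-1)^2/(\alpha+1)$.*

The proof is in Appendix B.

### 5.2 Proof of Theorem 11

(a) We first show that $d(q_v,q_w)\le\alpha d(v,w)$ for all nodes $v,w$. If $[v,w]\subseteq\Omega$, this geodesic is a chain of edges, and (C2) applies. Otherwise it contains a point $x\notin\Omega$, and (C1) gives
$$d(q_v,q_w)\le d(q_v,x)+d(x,q_w)\le\alpha d(v,x)+\alpha d(x,w)=\alpha d(v,w).$$

The set $\Omega'=\bigcup_v\mathcal D(q_v,v)$ is bounded and contained in $\Omega$. Put $f(v)=q_v$ at the nodes and $f(x)=x$ outside $\Omega'$. These definitions agree, because $v\notin\mathcal D(q_v,v)$ forces $q_v=v$. The map $f$ is $\alpha$-Lipschitz and is defined at every corner.

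Theorem 5 extends $f$ to a map $F_0$. Its displacement is bounded, since it is the identity outside $\Omega'$. Now apply Lemmas 12 and 4. Every map in $\mathcal F$ is the identity outside $\Omega$, so the evader cannot be outside $\Omega$ before capture.

(b) Only necessity remains. For a node $v$ in the component of $e_0$, let the evader travel at unit speed along the unique path in $G$ from $e_0$ to $v$. Let $q_v$ be the pursuer's position on its arrival. Lemma 2 gives (C1).

For adjacent nodes $v,w$, one of the two evader paths extends the other by time $|v-w|$. The strategy is non-anticipative, so (C2) follows. For nodes in other components, take $q_v=v$.

(c) If (C) holds, the map $F_0$ from (a) defines a confining positional strategy.

Conversely, suppose that $F$ defines one. Let $W$ be the component of $\{y:F(y)\ne y\}$ containing $e_0$. The evader can reach every point of $W$ uncaptured, so $W\subseteq\Omega$. Replace $F$ by the identity outside $W$. The new map is still $\alpha$-Lipschitz, because a geodesic leaving $W$ passes through a fixed point of $F$. Its values at the nodes satisfy (C). ∎

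### 5.3 A counterexample with one cycle

**Example 13.** We construct a game in which $G$ is a triangle, (C) fails, and confinement is nevertheless possible.

Let $\alpha=2$, $v=(0,0)$, $w=(1,0)$, $u=(0,3)$ and $e_0=(-1,\varepsilon)$, with $\varepsilon>0$ small. Let $H$ be the convex quadrilateral $e_0vwu$. Draw rays from $v,w,u$ in the directions $(-1,0),(-1,-1),(1,0)$, respectively. Each lies on a supporting line of $H$.

The obstacles are three thin, disjoint, unbounded wedges. Each has one of these rays as a side, lies on the same side of its supporting line as $H$, and meets $H$ only at its tip. By (G1), a geodesic from a point of one of the rays to $H$ passes through that tip.

Put $a=|e_0-v|$ and $b=|e_0-w|$. For $\tau$ slightly below $a$, let $v_\tau\in[u,v]$ and $w_\tau\in[u,w]$ be at distances $2(a-\tau)$ and $2(b-\tau)$ from $u$. With $\theta=\angle_{e_0}(v,w)$ and $\theta'=\angle_u(v,w)$,
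$$|v_\tau-w_\tau|^2-4|v-w|^2=8\big[(a-\tau)(b-\tau)(1-\cos\theta')-ab(1-\cos\theta)\big].$$
As $\varepsilon\to0$, we have $(a,b,\theta)\to(1,2,0)$. Fix $\varepsilon$ so small that the right side vanishes at some $\tau^*$ slightly below $a$. Take $\tau<\tau^*$ close to $\tau^*$, so that the right side is positive.

Place $p_0$ on the ray from $u$ at distance $2\tau$. Place $x$ and $y$ on the rays from $v$ and $w$ at distances $c_v=|v-v_\tau|$ and $c_w=|w-w_\tau|$. Let $\Omega=X\setminus\{u,x,y\}$. Then
$$d(p_0,x)=2(a+c_v)=2d(e_0,x),\qquad d(p_0,y)=2(b+c_w)=2d(e_0,y).$$
Condition (C) requires $d(p_0,q_v)\le2a$ and $d(q_v,x)\le2c_v$, which forces $q_v=v_\tau$. Likewise $q_w=w_\tau$. These points violate (C2), so (C) fails.

Now let the pursuer run to $u$, arriving at time $\tau$. The evader cannot reach $u$, $x$ or $y$ by then. Let $z$ be its position at that time. We show that (C) holds for the new initial state $(u,z)$.

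At $\tau=\tau^*$, the Euclidean circles with centers $w,v_\tau$ and radii $c_w,2|v-w|$ cross transversally at $w_\tau$. For nearby $\tau$ they therefore meet at a point $w'$, and $|w'-w_\tau|\to0$ as $\tau\to\tau^*$. In the same way we get $v'$ near $v_\tau$ with $|v'-v|=c_v$ and $|v'-w_\tau|=2|v-w|$.

The numbers $|z-v|-(a-\tau)$ and $|z-w|-(b-\tau)$ are non-negative. They cannot both vanish, since $\theta>0$. By compactness, the larger has a positive lower bound, uniform in $z$ and in $\tau$ near $\tau^*$. Take $(q_v,q_w)=(v',w_\tau)$ if the first is larger, and $(v_\tau,w')$ otherwise. For $\tau$ close enough to $\tau^*$, (C2) holds.

At the node $z$, (C1) follows from $d(u,x)=d(p_0,x)-2\tau\le2d(z,x)$ and the same inequality for $y$. At $v$ it follows from
$$d(q_v,x)\le2c_v,\qquad d(q_v,y)\le2|v-w|+2c_w,\qquad d(q_v,u)\le2|v-u|,$$
and similarly at $w$. Theorem 11(a) now confines the evader from time $\tau$ on.

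## 6 Application

In a target defense game, the pursuers must keep the evader out of a closed set $T\not\ni e_0$ until it is captured. For one pursuer in a simply connected region, Theorem 11(b) with $\Omega=X\setminus T$ decides this game whenever $G$ has no cycle. Theorem 7 also gives a criterion for teams.

**Corollary 14.** *Consider $m$ faster pursuers, with initial dominance regions $\mathcal D_1,\dots,\mathcal D_m$. Suppose that Theorem 7 provides each of them with a PELIDR strategy. They can defend $T$ if and only if $T\cap\mathcal D_1\cap\dots\cap\mathcal D_m=\emptyset$.*

**Proof.** If each pursuer uses its own PELIDR strategy, the evader stays in $\bigcap_i\mathcal D_i$ until the first capture. Conversely, the evader reaches any point of this intersection uncaptured along a shortest path. ∎

The method also covers a positive capture radius among obstacles.

**Corollary 15.** *Let $X$ be simply connected, and let capture mean $d(p,e)\le l$, where $0\le l<d(p_0,e_0)$. If $\{\phi>l\}$ contains no corner, some strategy keeps the evader in this set until capture, and captures in bounded time.*

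**Proof.** Put $f(e_0)=p_0$. When $\phi(x)\le l$, obtain $f(x)$ by moving $x$ a distance $l$ toward $p_0$, stopping on arrival. By (G2), $f$ is $1$-Lipschitz on $\{\phi\le l\}$, and $d(f(x),p_0)\le\alpha d(x,e_0)$ there. Apply Theorem 5 and Lemmas 12 and 4. Whenever $\phi(e(t))\le l$, the players are within distance $l$. ∎

## 7 Conclusion

The corner-free condition of [1] is sufficient in every simply connected polygonal region. With arbitrary polygonal obstacles, and under the hypotheses of Theorem 7(b), the only obstruction is a kink in the boundary of the dominance region. When a simply connected region has corners inside the dominance region, condition (C) is sufficient. It is exact for positional strategies and for visibility graphs without cycles.

We have not characterized all non-anticipative strategies when the visibility graph has cycles. In multiply connected regions, dominance regions with corners or with a disconnected boundary also remain open. Our capturing strategies are obtained as limits, and explicit feedback laws would be useful.

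## Appendix A. Proof of Lemma 8

Put $T=Y\setminus\Omega$. Then $(q,z)\in K$ means that $d(q,x)\le\alpha d(z,x)$ for all $x\in T$. So $K$ is closed, and $S(z)=\{q:(q,z)\in K\}$ is convex and contains $z$.

Let $(p,e)\in K$. We may assume $h=d(e,z)>0$, since any remaining time can be spent moving toward $z$ inside $S(z)$. By Theorem 5, the identity on $T$ together with $e\mapsto p$ has an $\alpha$-Lipschitz extension. Hence $S(z)\cap B(p,\alpha h)\ne\emptyset$.

Let $q$ be the point of this set nearest to $z$. If $q=z$ we are done. Otherwise $z\notin T$ and $d(p,q)=\alpha h$. Put
$$\psi=\pi-\angle_q(p,z),\qquad \chi=\angle_z(e,q),\qquad g(s)=2\arcsin\big(\alpha^{-1/2}\sin(s/2)\big).$$
The function $g$ is increasing and $1$-Lipschitz on $[0,\pi]$.

Move $q$ toward $p$ at speed $\alpha$, and $z$ toward $e$ at speed $1$. Their distance is convex in time, with initial derivative $\alpha\cos\psi-\cos\chi$. It suffices to show that this derivative is at least $\alpha-1$, which is equivalent to
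$$\psi\le g(\chi). \tag{A.1}$$
We may assume $\psi>0$.

Call $x\in T$ *tight* if $d(q,x)=\alpha d(z,x)$. The tight points form a compact set. For tight $x$, put $\psi_x=\angle_q(x,z)$ and $\chi_x=\pi-\angle_z(x,q)$. By (G3), $\psi_x<\pi/2$.

Move $q$ and $z$ toward $x$ at speeds $\alpha$ and $1$. Their distance is convex, starts at a value at least $(\alpha-1)d(z,x)$, and vanishes at time $d(z,x)$. Its initial derivative $-\alpha\cos\psi_x+\cos\chi_x$ is therefore at most $1-\alpha$. That is,
$$\psi_x\le g(\chi_x). \tag{A.2}$$

Apply Theorem 5 again, now to the identity on $T$ together with $e\mapsto p$ and $z\mapsto q$. The extension maps $[z,e]$ onto $[q,p]$ and $[z,x]$ onto $[q,x]$, stretching both by exactly $\alpha$. Comparing points near $z$ gives
$$\angle_q(p,x)\le\angle_z(e,x)\le\chi+\pi-\chi_x. \tag{A.3}$$

Measure signed arc length among the directions at $q$, with the direction of $z$ at $0$ and that of $p$ at $\pi-\psi$. Each tight point has direction $\pm\psi_x$. We claim that some tight point has direction $-\psi_x\le-\psi$.

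If not, the directions of $p$, $z$ and all tight points lie in an arc shorter than $\pi$. Move $q$ in the middle direction of this arc. By (G4), the distances to $p$, to $z$ and to each tight point initially decrease. By convexity and compactness, one short move preserves the constraints for all $x\in T$ near the tight set. The other constraints have slack bounded away from zero. This contradicts the choice of $q$ and proves the claim.

For such an $x$, (G1) gives $\angle_q(p,x)\ge\pi-(\psi_x-\psi)$. By (A.3), $\chi_x-\chi\le\psi_x-\psi$. Since $\psi_x\ge\psi$, (A.2) yields
$$\psi_x\le g(\chi_x)\le g(\chi)+\psi_x-\psi.$$
This is (A.1). ∎

## Appendix B. Proof of Lemma 12

The set $K$ is closed by the Arzelà–Ascoli theorem. Let $p=F(e)$ with $F\in\mathcal F$, and let $\eta=d(e,z)\le h$. Among the points $q$ with $(q,z)\in K$ and $d(p,q)\le\alpha h$, choose one nearest to $z$. Such points exist, since $F(z)$ is one. Put
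$$Q=d(q,z),\qquad P=d(p,z),\qquad L=d(p,e),\qquad \kappa=\frac{\alpha-1}{\alpha+1}.$$
We may assume $Q>0$. We use two deformations within $\mathcal F$.

*First deformation.* Choose $F_1\in\mathcal F$ with $F_1(z)=q$, and let $0<\lambda<1$. By (G2), the map $y\mapsto[F_1(y),y]_\lambda$ has Lipschitz constant at most $\alpha-\lambda(\alpha-1)$. Move its value toward $p$ by the distance $\lambda\kappa\,d(F_1(y),y)$, stopping on arrival. This distance is a $\lambda(\alpha-1)$-Lipschitz function of $y$, so the resulting map is $\alpha$-Lipschitz.

Its displacement is at most $1-\lambda+\lambda\kappa<1$ times that of $F_1$. So it belongs to $\mathcal F$, and its value at $z$ is closer to $z$ than $q$ is. The choice of $q$ implies
$$d(p,[q,z]_\lambda)>\alpha h+\lambda\kappa Q.$$
Square this, apply (1), and let $\lambda\to0$. We obtain
$$P^2\ge Q^2+\alpha^2h^2+2\kappa\alpha hQ. \tag{B.1}$$

*Second deformation.* This is a variant of the usual resolvent construction. For $0\le b<1/\alpha$, the map $y\mapsto[z,F(y)]_b$ is a contraction. Let $y$ be its fixed point, and put
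$$m=F(y),\qquad M=d(z,m),\qquad F^b(z)=[m,z]_{\alpha b}.$$

We check that $F^b\in\mathcal F$. For a second point $z'$, with corresponding $m'$, (G2) gives $(1-\alpha b)d(m,m')\le\alpha(1-b)d(z,z')$. Hence
$$d(F^b(z),F^b(z'))\le(1-\alpha b)d(m,m')+\alpha b\,d(z,z')\le\alpha d(z,z').$$
Also $M\le d(z,F(z))+\alpha bM$, so $d(F^b(z),z)=(1-\alpha b)M\le d(F(z),z)$.

The number $(1-\alpha b)M$ is continuous in $b$ and is at least $Q$ at $b=0$. It tends to $0$ as $b\to1/\alpha$, because $(1-b)M=d(F(y),y)$ is bounded. Given $Q'\in(0,Q)$, choose $b>0$ with $(1-\alpha b)M=Q'$. The choice of $q$ then implies $d(p,F^b(z))>\alpha h$.

Put $s=bM$, so that $M=Q'+\alpha s$. Define $\xi,\zeta$ by
$$d(p,m)^2=P^2-2\xi M+M^2,\qquad d(e,m)^2=\eta^2-2\zeta M+M^2.$$
Applying (1) along $[z,m]$ gives
$$d(p,F^b(z))^2\le P^2-2\xi Q'+Q'^2,\qquad d(e,y)^2\le\eta^2-2\zeta s+s^2.$$
Combine these with $d(p,m)\le\alpha d(e,y)$ to get
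$$d(p,F^b(z))^2\le\alpha^2\eta^2+2\alpha s(\xi-\alpha\zeta-Q').$$
Therefore $\xi-\alpha\zeta>Q'$.

For $t>0$, apply (1) twice to the squared distance between $[z,p]_{1/(\alpha+t)}$ and $[e,m]_{t/(\alpha+t)}$, which is non-negative. This gives the weighted quadruple inequality (see [17])
$$(\alpha-1+t)P^2+\alpha t\,d(e,m)^2\le\alpha L^2+t\,d(p,m)^2+(\alpha-1+t)(\alpha\eta^2+tM^2).$$
Equivalently,
$$2tM(\xi-\alpha\zeta)-t^2M^2\le\alpha L^2-(\alpha-1)P^2+\alpha(\alpha-1)\eta^2.$$
Take $t=Q'/M$, so that the left side exceeds $Q'^2$. Letting $Q'\to Q$ and using $\eta\le h$, we obtain
$$Q^2\le\alpha L^2-(\alpha-1)P^2+\alpha(\alpha-1)h^2. \tag{B.2}$$

Substitute (B.1) into (B.2). Since $c=(\alpha-1)\kappa\le\alpha-1$,
$$L^2\ge Q^2+2chQ+(\alpha-1)^2h^2\ge(Q+ch)^2.$$
Hence $Q\le L-ch$. ∎
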